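\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{exe}{Example}

\begin{document}
\title{Exact minimax risk for infinitely smooth densities\\ whose derivatives blow up at isolated points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Duval and Schmisser showed that isolated irregularities such as jumps and cusps do not change the $L_2$ rate for estimating a density of finite smoothness. We determine what happens at infinite smoothness. Suppose that each derivative of order $\ell>\beta>0$ of a bounded density is at most a constant times $M_\ell d^{\beta-\ell}$ at distance $d$ from a fixed finite set, where $M_\ell/\ell!$ is non-decreasing. For every such sequence we find the asymptotic minimax integrated squared risk, with its constant. It is always of larger order than in the absence of irregularities. One estimator attains it without knowing the set, $\beta$ or the sequence. For $M_\ell=\ell!\rho^{-\ell}$, $0<\rho\le1$, the risk is proportional to $\log^2 n/(n\arcsin\rho)$. In this case we also find the best risk of estimators with non-random symmetric kernels and variable bandwidths. It is larger by an explicit ratio of Gamma functions, equal to $\pi/2$ when $\rho=1$.
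\end{abstract}

\section{Introduction}

\subsection{Context and motivations}

A single jump or kink slows down a kernel density estimator with a fixed bandwidth \cite{Eeden,CH}. Letting the bandwidth vary in space, as in \cite{LMS}, is a remedy, and Duval and Schmisser \cite{DS} quantified its effect. Suppose that $f$ is bounded and that $|f^{(\ell)}|\le Ld^{-\gamma}$, where $d$ is the distance to a finite set and $\gamma\le\ell$. Their Theorem 3 gives a bandwidth function for which the integrated squared risk is at most of order
\begin{equation}\label{eq:DS}
n^{-\frac{2\ell}{2\ell+1}}+\frac{\log n}{n}.
\end{equation}
The first term is the rate without irregularities, and it absorbs the second. Their main examples (uniform, Laplace and Beta densities) are infinitely differentiable outside the irregularities, so \eqref{eq:DS} holds for every $\ell$. We ask where this improvement stops, whether the irregularities are still negligible there, and whether kernel estimators reach the limit.

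\medskip

Exact minimax constants are known for analytic and other infinitely smooth functions \cite{GL,GLT,Sch,Ste}. Adaptation is studied in \cite{Efr,LL}, and functions analytic around a closed interval in \cite{AL}. In these works the bounds on the derivatives hold uniformly on the estimation set. Recent minimax results on unknown knots \cite{SHH} and on irregular supports \cite{BK} concern finite smoothness.

The closest earlier work belongs to approximation theory. Analytic functions with endpoint singularities are approximated with error $e^{-c\sqrt N}$ by $N$-dimensional spaces of piecewise polynomials on geometric meshes \cite{DVS,GB}; see \cite{BH} for the widths of related classes. Combined with model selection \cite{BBM}, this leads to an upper bound of order $\log^2n/n$ in the analytic case. We borrow the geometric mesh from these works and do not claim that upper order as new.

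\medskip

We consider bounded densities satisfying $|f^{(\ell)}|\le LM_\ell d^{\beta-\ell}$ for all $\ell>\beta$. Here $\beta>0$, the irregularities $x_1,\dots,x_m$ are fixed, and $(M_\ell)$ is any sequence such that $M_0=1$ and $M_\ell/\ell!$ is non-decreasing. On every non-empty bounded open set $\U$ of such densities, we show that the minimax integrated squared risk is equivalent to
\[
\sup_{f\in\U}\sum_{i=1}^m\big(f(x_i-)+f(x_i+)\big)\times\frac{1}{\pi(2\beta+1)n}\int_1^n\Omega(u)\frac{\dd u}{u},
\]
where $\Omega$ is an explicit function determined by $(M_\ell)$ (Theorems \ref{thm:UB} and \ref{thm:LB}). The conclusion drawn from \eqref{eq:DS} is thus reversed for every such sequence. The irregularities produce the whole leading term, and they change the order of the risk (Corollary \ref{cor}). The bound is attained adaptively (Theorem \ref{thm:adapt}).

For $M_\ell=\ell!\rho^{-\ell}$ we also find the exact limit of the method behind \eqref{eq:DS}. With non-random symmetric kernels of any shape and order, and any non-random bandwidth function, the best risk exceeds the minimax risk by a factor in $]1,\pi/2]$ which we compute (Theorem \ref{thm:sym}). We know of no earlier statement of these constants or of the general lower bound. We treat only the $L_2$ loss, and not the faster blow-up $\gamma>\ell$ which is also considered in \cite{DS}.

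\medskip

Section \ref{sec:main} contains the upper bound, the lower bound and the result on symmetric kernels. Section \ref{sec:adapt} describes the adaptive estimator. The remaining proofs are in Section \ref{sec:prf}.

\subsection{Kernel estimators}

We observe independent variables $X_1,\dots,X_n$ with density $f$ on $I=]-1,2[$, and estimate $f$ on $I_0=[0,1]$. The risk is
\[
R_n(\hat f,f)=\E_f\int_{I_0}(\hat f-f)^2 .
\]
Let $\K_n$ be the set of estimators
\[
\hat f(x)=\frac1{nh(x)}\sum_{j=1}^nK_x\Big(\frac{X_j-x}{h(x)}\Big),\qquad 0<h(x)\le1,
\]
where each $K_x$ is even, bounded, supported in $[-1,1]$ and of integral $1$. The maps $h$ and $(x,v)\mapsto K_x(v)$ are measurable and non-random. They may depend on $n$ and on the class of densities, including the positions of the irregularities. The estimators in Theorems 1 and 3 of \cite{DS} are of this form, with a single kernel.

\medskip
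\noindent\textbf{Notations.} We write $\|\cdot\|_{2,J}$ for the norm of $L_2(J)$, $\log_+=\max(\log,0)$, and $a_n\sim b_n$ when $a_n/b_n\to1$. The symbols $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ are the usual floor and ceiling. Constants $C$ may depend on all fixed parameters, but never on $n$ or on the running indices $k$ and $\ell$.

\section{Exact risks at infinite smoothness}\label{sec:main}

\subsection{Rates on classes with unbounded derivatives}

Fix $\beta>0$ and $\x=\{x_1<\dots<x_m\}\subset\,]0,1[$ with $m\ge1$. Set $d(x)=\min(1,\min_i|x-x_i|)$, and let $\ell_1$ be the least integer greater than $\beta$. Throughout, $(M_\ell)_{\ell\ge0}$ is a sequence of real numbers such that
\begin{equation}\tag{$\mathcal M$}\label{M}
M_0=1\quad\text{and}\quad M_\ell/\ell!\ \text{ is non-decreasing.}
\end{equation}

\begin{defi}
For $g$ infinitely differentiable on $I\setminus\x$, let
\[
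\|g\|_*=\max\Big\{\sup_{I\setminus\x}|g|,\ \sup_{\ell>\beta}\ \sup_{I\setminus\x}\frac{|g^{(\ell)}|}{M_\ell\, d^{\beta-\ell}}\Big\}.
\]
Let $\D$ be the set of densities on $I$ with $\|f\|_*<\infty$, equipped with the distance $\|f-g\|_*$. Let $\D(L)=\{f\in\D:\|f\|_*\le L\}$.
\end{defi}

In the notation of \cite{DS}, $\D(L)$ consists of the densities lying in $D_{\rm pw}(\x,\ell,\ell-\beta,LM_\ell,L,I)$ for every $\ell>\beta$. Jumps are allowed. One-sided limits exist and, for small $t>0$,
\begin{equation}\label{eq:cont}
|f(x_i\pm t)-f(x_i\pm)|\le C\|f\|_*\,t^{\min(\beta,1)/2}.
\end{equation}
For $\beta<1$ this follows by integrating the bound on $f'$. For $\beta\ge1$, the Landau--Kolmogorov inequality bounds the derivatives of order less than $\ell_1$ at a fixed point of each component of $I\setminus\x$. Integrating $|f^{(\ell_1)}|\le C\|f\|_*/d$ from that point gives $|f'|\le C\|f\|_*(1+|\log d|)$, which suffices. We set
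\[
\sigma(f)=\sum_{i=1}^m\big(f(x_i-)+f(x_i+)\big),\qquad \sigma(\U)=\sup_{f\in\U}\sigma(f).
\]

To define the rate, put for $\omega\ge0$
\[
Q_\ell(\omega)=\prod_{j=0}^{\ell-1}\sqrt{\omega^2+(j+\tfrac12)^2},\qquad T(\omega)=\sup_{\ell\ge0}\frac{Q_\ell(\omega)}{M_\ell}.
\]
The number $Q_\ell(\omega)$ is the modulus of the eigenvalue of $g\mapsto x^\ell g^{(\ell)}$ on $x^{-1/2+\ii\omega}$. Let $\Omega(u)$ be the solution $\omega$ of $\omega T(\omega)^2=u$, and let
\[
S_n=\int_1^n\Omega(u)\frac{\dd u}u,\qquad r_n=\frac{S_n}{\pi(2\beta+1)n}.
\]
The following properties are proved in Section \ref{sec:prf}.

\begin{lemma}\label{lem:T}
(a) For $\omega,\xi\ge0$ we have $Q_\ell(\omega+\xi)\le e^{\pi\xi/2}Q_\ell(\omega)$. The function $T$ is continuous and non-decreasing, and $1\le T(\omega)\le e^{\pi\omega/2}$. Hence $\Omega$ is well defined and increasing, and $\Omega(u)\le u$.

(b) Let $1<\lambda\le2$. There are a constant $A$ and, for large $\omega$, integers $\ell(\omega)\in\,]\beta,A\omega]$ such that
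\[
\frac{Q_{\ell(\omega)}(\lambda\omega)}{M_{\ell(\omega)}T(\omega)}\longrightarrow\infty\qquad(\omega\to\infty).
\]
In particular $T(\lambda\omega)/T(\omega)\to\infty$.

(c) We have $\log^2n=O(S_n)$ and $\Omega(n)=o(S_n)$. For fixed $c,\kappa>0$,
\[
\sum_{k\ge0}\Omega(cne^{-\kappa k})\sim S_n/\kappa .
\]
\end{lemma}

We now describe the estimators. A \emph{branch} is a segment with origin $z$ and end $z'\ne z$, both in the grid $\{j/(2n):0\le j\le2n\}$. Given an integer $\tau\ge1$, its \emph{blocks} are
\[
J_k=\{x\text{ in the branch}:\ y_{k+1}<|x-z|\le y_k\},\qquad y_k=|z'-z|e^{-k\tau},\quad 0\le k<\lceil\log n\rceil .
\]
For positive integers $\ell,N$, let $V(\ell,N)$ be the space of functions on a block spanned by the polynomials of degree less than $\ell$ and by the real and imaginary parts of
\[
|x-z|^{-1/2+2\pi\ii j/\tau},\qquad 0\le j<N.
\]
Its dimension is at most $\ell+2N-1$.

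A \emph{model} $\mu$ consists of $\tau$, one or more branches with disjoint interiors, and a pair $(\ell_k,N_k)$ for each block. We extend the functions of each space $V(\ell_k,N_k)$ by zero outside its block. The projection estimator is
\[
\hat f_\mu=\sum_e\Big(\frac1n\sum_{j=1}^ne(X_j)\Big)e,
\]
where $e$ runs over an orthonormal basis of the sum of these spaces.

\begin{thm}\label{thm:UB}
Assume \eqref{M} and let $L,\eta>0$. There are models $\mu_n$ such that, for $n$ large enough,
\[
R_n(\hat f_{\mu_n},f)\le(\sigma(f)+\eta)\,r_n\qquad\text{for all }f\in\D(L).
\]
\end{thm}

The rate can be read in the coordinate $t=\log|x-x_i|$. At distance $y$ from $x_i$, the irregular part of $f$ has squared norm of order $y^{2\beta+1}$ per unit of $t$. Only frequencies up to $\omega=\Omega(ny^{2\beta+1})$ need to be estimated there. This makes $\omega/\pi$ coefficients per unit of $t$, each costing $f(x_i\pm)/n$. Integrating in $t$ gives $f(x_i\pm)r_n$.

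\begin{lemma}\label{lem:app}
Let $z=0$, $J=[ye^{-\tau},y]$ and $f\in C^\ell(J)$. The distance in $L_2(J)$ from $f$ to $V(\ell,N)$ is at most $\|x^\ell f^{(\ell)}\|_{2,J}/Q_\ell(2\pi N/\tau)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:app}]
The functions $e_j=\tau^{-1/2}x^{-1/2+2\pi\ii j/\tau}$, $j\in\mathbb Z$, form an orthonormal basis of $L_2(J)$. They satisfy $x^\ell e_j^{(\ell)}=q_je_j$ with $|q_j|=Q_\ell(2\pi|j|/\tau)$. Expand $x^\ell f^{(\ell)}=\sum c_je_j$ and set $g=\sum c_jq_j^{-1}e_j$. Then $g^{(\ell)}=f^{(\ell)}$ as distributions inside $J$, so $f-g$ is a polynomial of degree less than $\ell$. The part of $g$ with $|j|\ge N$ has norm at most the stated bound. Remove it from $f$ and take real parts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:UB}]
Fix $\eps>0$, $\lambda\in\,]1,2]$ and $\tau$. Take $A$ and $\ell(\omega)$ from Lemma \ref{lem:T}(b), and $\omega_*$ such that the ratio displayed there is at least $1$ for $\omega\ge\omega_*$.

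We use $2m$ branches. For each $i$, one goes left from $\lfloor nx_i\rfloor/n$ and one goes right from $\lceil nx_i\rceil/n$. Facing branches end at the midpoint of their origins, and the two outer branches end at $0$ and $1$. The blocks cover $I_0$ up to a set of measure at most $3m/n$, which contributes $O(1/n)$ to the risk. On a branch with origin $z$ we have $|x-z|\le d(x)$, hence
\begin{equation}\label{eq:branch}
|x-z|^\ell|f^{(\ell)}(x)|\le LM_\ell|x-z|^\beta\qquad(\ell>\beta).
\end{equation}

Consider one branch and put $u_k=ny_k^{2\beta+1}$ and $\omega_k=\Omega(u_k)$. If $\omega_k<\omega_*$, choose $(\ell_k,N_k)=(\ell_1,1)$. Then $u_k\le C$, so the squared bias on $J_k$ is $O(1/n)$ by Lemma \ref{lem:app} and \eqref{eq:branch}. The variance is $O(1/n)$ too. These blocks contribute $O(\log n/n)=o(r_n)$.

If $\omega_k\ge\omega_*$, choose $\ell_k=\ell(\omega_k)$ and $N_k=\lceil\tau\lambda\omega_k/(2\pi)\rceil$. The squared bias on $J_k$ is at most
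\[
\frac{L^2M_{\ell_k}^2y_k^{2\beta+1}}{Q_{\ell_k}(\lambda\omega_k)^2}\le\frac{L^2u_k}{nT(\omega_k)^2}=\frac{L^2\omega_k}n .
\]
The integrated variance on $J_k$ is at most
\[
\frac{\dim V(\ell_k,N_k)}n\sup_{J_k}f\le\frac{(\lambda\tau/\pi+A)\omega_k+1}{n}\sup_{J_k}f .
\]
By \eqref{eq:cont} there is a fixed $k_0$ such that $\sup_{J_k}f\le f(x_i\pm)+\eps$ for $k\ge k_0$ and $n$ large. The blocks with $k<k_0$ contribute $O(\Omega(n)/n)=o(r_n)$. Lemma \ref{lem:T}(c) gives $\sum_k\omega_k\le(1+o(1))S_n/((2\beta+1)\tau)$. Summing over the branches we get, uniformly on $\D(L)$,
\[
\frac{R_n(\hat f_{\mu_n},f)}{r_n}\le(\sigma(f)+2m\eps)\Big(\lambda+\frac{\pi A}\tau\Big)+\frac{2\pi mL^2}\tau+o(1).
\]
Since $\sigma(f)\le2mL$, it remains to take $\eps$ small, $\lambda$ close to $1$, and then $\tau$ large.
\end{proof}

\begin{exe}\label{ex:an}\textbf{Analytic and Gevrey classes.}
Let $M_\ell=(\ell!)^s\rho^{-\ell}$ with $s\ge1$ and $0<\rho\le1$. Then
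\[
\log T(\omega)=\sum_{j\ge0}\log_+\frac{\rho\sqrt{\omega^2+(j+1/2)^2}}{(j+1)^s},
\]
because the fractions exceeding $1$ form an initial segment.

Let $s=1$ and $\varphi=\arcsin\rho$. Dominated convergence, with $j\approx\omega v$ and the majorant $\log\sqrt{1+v^{-2}}$, gives
\[
\frac{\log T(\omega)}\omega\to\int_0^{\tan\varphi}\log\big(\rho\sqrt{1+v^{-2}}\big)\dd v=\Big[v\log\big(\rho\sqrt{1+v^{-2}}\big)+\arctan v\Big]_0^{\tan\varphi}=\varphi .
\]
Thus $\Omega(u)\sim\log u/(2\varphi)$ and
\begin{equation}\label{eq:an}
r_n\sim\frac{\log^2n}{4\pi(2\beta+1)\,n\arcsin\rho}.
\end{equation}

If $s>1$, only indices $j=O(\omega^{1/s})=o(\omega)$ contribute. Stirling's formula gives $\log T(\omega)\sim s(\rho\omega)^{1/s}$, so
\[
r_n\sim\frac{(\log n)^{s+1}}{\pi(2s)^s(s+1)(2\beta+1)\,n\rho}.
\]
Putting $s=1$ in this formula would give $\rho$ in place of $\arcsin\rho$. The constant is therefore discontinuous at analytic smoothness.
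\end{exe}

\begin{exe}\label{ex:cusp}\textbf{Cusps and Beta densities.}
Take $M_\ell=\ell!$, so that $r_n\sim\log^2n/(2\pi^2(2\beta+1)n)$. Cauchy's estimates on the disc with centre $x$ and radius $d(x)$ show that $\D$ contains the density $c\exp(-|x-x_1|^\beta)$ on $I$. When $m=1$, it has $\sigma(f)=2c$. In the same way $\D$ contains the densities proportional to $(x-x_1)^a(x_2-x)^{a'}$ on $]x_1,x_2[$ with $a,a'\ge\beta$. When $m=2$ these have $\sigma(f)=0$, and the adaptive estimator of Section \ref{sec:adapt} has risk $o(r_n)$ at them.
\end{exe}

\subsection{Lower bound result}

\begin{thm}\label{thm:LB}
Assume \eqref{M}. For every non-empty bounded open subset $\U$ of $\D$,
\[
\liminf_{n\to\infty}\ r_n^{-1}\inf_{\hat f}\sup_{f\in\U}R_n(\hat f,f)\ge\sigma(\U)>0,
\]
where the infimum is over all estimators.
\end{thm}

The proof is in Section \ref{sec:prf}. The set $\U$ may be a whole class $\{f\in\D:\|f\|_*<L\}$ with $L>1/3$, or an arbitrarily small ball around one density. Jumps play no part in the bound (see Remark \ref{rmk:holder}).

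\begin{cor}\label{cor}
Under the assumptions of Theorem \ref{thm:LB},
\[
\inf_{\hat f}\sup_{f\in\U}R_n(\hat f,f)\sim\sigma(\U)\,r_n .
\]
In contrast, the minimax risk is $o(r_n)$ over the densities satisfying $|f^{(\ell)}|\le LM_\ell$ on $I\setminus\x$ for all $\ell\ge0$.
\end{cor}

\begin{proof}
The first claim combines Theorems \ref{thm:UB} and \ref{thm:LB}. Since $d\le1$, the second class is contained in $\D(L)$ for every exponent $\beta'>0$ in place of $\beta$. By Theorem \ref{thm:UB}, its minimax risk divided by $r_n$ has upper limit at most $2mL(2\beta+1)/(2\beta'+1)$. Let $\beta'\to\infty$.
\end{proof}

\subsection{The limit of symmetric kernels}

\begin{thm}\label{thm:sym}
Let $M_\ell=\ell!\rho^{-\ell}$ with $\rho=\sin\varphi$ and $0<\varphi\le\pi/2$. For every non-empty bounded open subset $\U$ of $\D$,
\[
\inf_{\hat f\in\K_n}\sup_{f\in\U}R_n(\hat f,f)\sim\chi(\varphi)\,\sigma(\U)\,r_n,\qquad\text{where}\quad\chi(\varphi)=\frac{\sqrt\pi\,\Gamma(1+\varphi/\pi)}{\Gamma(1/2+\varphi/\pi)} .
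\]
\end{thm}

The factor $\chi$ increases strictly from $\chi(0+)=1$ to $\chi(\pi/2)=\pi/2$. Variable bandwidths, combined with variable symmetric kernels, thus reach the optimal order on these classes but never the optimal constant. In the setting of Example \ref{ex:cusp} their best efficiency is $2/\pi$.

The reason is geometric. To the right of $x_i$, the density extends holomorphically to a sector of half-angle $\varphi$. A kernel that is symmetric about $x$ cannot distinguish $f$ from its reflection about $x$. It can therefore use analyticity only in the intersection of the sector with its mirror image. This intersection is a rhombus, or a strip when $\varphi=\pi/2$. The number $\chi(\varphi)$ is the ratio of the conformal radii at $x$ of the sector and of this intersection.

\section{Spatial adaptation}\label{sec:adapt}

We now select a model from the data by a penalised hold-out rule, a standard device (see \cite{Mas}). Describe a model $\mu$ by a list of positive integers: the number of branches, then $\tau$, then $2nz+1$ and $2nz'+1$ for each branch, then $\ell_k$ and $N_k$ for each block. Keep the finitely many models whose entries are at most $2n+1$. Let $w_\mu$ be the sum of $\log(j(j+1))$ over the entries $j$ of the list. The first entry determines the length of the list, so $\sum_\mu e^{-w_\mu}\le1$.

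For $n$ large, put $\eps_n=1/\log\log n$, $n_2=\lceil\eps_nn\rceil$ and $n_1=n-n_2$. Let $g_\mu$ be the projection estimator on $\mu$ computed from $X_1,\dots,X_{n_1}$ and clipped to $[0,1/\eps_n]$. Define $\tilde f=g_{\hat\mu}$, where $\hat\mu$ minimises
\[
\|g_\mu\|_{2,I_0}^2-\frac2{n_2}\sum_{j>n_1}g_\mu(X_j)+\kappa_nw_\mu,\qquad\kappa_n=\frac6{\eps_n^2n_2}.
\]
This estimator depends only on the sample. We do not address its computational cost.

\begin{thm}\label{thm:adapt}
For every finite non-empty $\x\subset\,]0,1[$, all $\beta,L>0$ and every sequence satisfying \eqref{M},
\[
\limsup_{n\to\infty}\ \sup_{f\in\D(L)}\Big(\frac{R_n(\tilde f,f)}{r_n}-\sigma(f)\Big)\le0 .
\]
In particular, $\tilde f$ attains the minimax risk $\sigma(\U)r_n$ of Corollary \ref{cor}, with its constant.
\end{thm}

\section{Proofs}\label{sec:prf}

\subsection{Proof of Lemma \ref{lem:T}}

(a) We have
\[
0\le(\log Q_\ell)'(\omega)\le\sum_{j\ge0}\frac{\omega}{\omega^2+(j+1/2)^2}=\frac\pi2\tanh(\pi\omega)\le\frac\pi2 .
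\]
Moreover $Q_0=M_0=1$ and $Q_\ell(0)\le\ell!\le M_\ell$. The claims follow.

(b) Let $c=\frac12\log\frac{\lambda^2+1}2\in\,]0,1[$. When $\omega$ is replaced by $\lambda\omega$, each factor of $Q_\ell$ with $j+\frac12\le\omega$ is multiplied by at least $e^c$. Hence
\begin{equation}\label{eq:gain}
Q_\ell(\lambda\omega)\ge e^{c\min(\ell,\omega-1)}Q_\ell(\omega).
\end{equation}
Choose $\ell^*$ with $Q_{\ell^*}(\omega)/M_{\ell^*}\ge T(\omega)/2$. Since $T(\omega)\ge\omega^k/M_k$ for every $k$, we have $\ell^*\to\infty$. Let $\ell_0=\lceil\omega/c\rceil$ and $\ell(\omega)=\min(\ell^*,\ell_0)$. If $\ell^*\le\ell_0$, the claim follows from \eqref{eq:gain}. Otherwise, $M_{j+1}\ge(j+1)M_j$ gives
\[
\frac{T(\omega)}2\le\frac{Q_{\ell_0}(\omega)}{M_{\ell_0}}\prod_{j\ge\ell_0}\Big(1+\frac{\omega^2}{(j+1)^2}\Big)^{1/2}\le\frac{Q_{\ell_0}(\omega)}{M_{\ell_0}}e^{\omega^2/(2\ell_0)}\le\frac{Q_{\ell_0}(\omega)}{M_{\ell_0}}e^{c\omega/2}.
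\]
By \eqref{eq:gain}, the ratio in the statement is then at least $e^{c\omega/2-c}/2$.

(c) By (a), $\omega T(\omega)^2\le e^{(\pi+1)\omega}$. So $\Omega(u)\ge\log u/(\pi+1)$ and $\log^2n=O(S_n)$. By (b), $\Omega(cu)\sim\Omega(u)$ as $u\to\infty$ for every $c>0$. For each $H>1$ and $n\ge H$ we have $S_n\ge\Omega(n/H)\log H$, whence $\Omega(n)=o(S_n)$. By monotonicity, the sum in the statement differs from $\kappa^{-1}\int_0^{cn}\Omega(u)\dd u/u$ by at most $\Omega(cn)$. Since $\Omega(u)\le u$, this integral equals $S_n+O(\Omega(n))$. \qed

\subsection{Proof of Theorem \ref{thm:LB}}

The perturbations must respect the bounds on all derivatives at once. The class may be quasi-analytic, so compactly supported bumps are not available. We use band-limited functions of $\log x$ instead.

\begin{lemma}\label{lem:band}
Let $G$ be a Schwartz function whose Fourier transform is supported in $[-\omega,\omega]$. Let $\eps>0$ and $g(x)=x^{-1/2}e^{-\eps\log^2x}G(\log x)$. For every $b\ge-1/2$,
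\[
|x^\ell g^{(\ell)}(x)|\le C_{b,\eps}\,x^b\,Q_\ell(\omega)\|G\|_\infty\qquad(x>0,\ \ell\ge0).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:band}]
Let $H$ be entire of exponential type at most $\nu$, and real and bounded on $\R$. The Duffin--Schaeffer inequality \cite[Section 11.4]{Boas} states that $H'^2+\nu^2H^2\le\nu^2\|H\|_\infty^2$ on $\R$. By Cauchy--Schwarz,
\begin{equation}\label{eq:bern}
\|H'+aH\|_\infty\le\sqrt{\nu^2+a^2}\,\|H\|_\infty\qquad(a\in\R).
\end{equation}
This extends to complex-valued $H$ by considering the real parts of $e^{\ii\alpha}H$ on $\R$.

Write $e^{-(b+1/2)t-\eps t^2}=\int e^{\ii\xi t}p(\xi)\dd\xi$, where $|p(\xi)|=C_{b,\eps}e^{-\xi^2/(4\eps)}$. With $G_\xi(t)=e^{\ii\xi t}G(t)$ we have $g(x)=\int x^bG_\xi(\log x)p(\xi)\dd\xi$. Moreover,
\[
x^\ell\partial_x^\ell\big(x^bG_\xi(\log x)\big)=x^b\Big(\prod_{j<\ell}(\partial_t+b-j)\,G_\xi\Big)(\log x).
\]
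Apply \eqref{eq:bern} $\ell$ times with $\nu=\omega+|\xi|$. As $|j-b|\le j+\frac12$ for all $j\ge b$, Lemma \ref{lem:T}(a) gives
\[
\prod_{j<\ell}\sqrt{\nu^2+(j-b)^2}\le C_bQ_\ell(\nu)\le C_be^{\pi|\xi|/2}Q_\ell(\omega).
\]
Integration against $|p|$ finishes the proof.
\end{proof}

If $f\in\U$, then $(1-t)f+t/3\in\U$ for small $t>0$. Hence $\sigma(\U)>0$, and it suffices to prove the lower bound $\sigma(f_0)$ for each $f_0\in\U$ with $\inf f_0>0$. Fix such an $f_0$ and $0<\eps<1/10$.

\paragraph{Construction of the perturbations.}
Choose a real Schwartz function $w$ with $\|w-\mathbf 1_{[0,1]}\|_{2,\R}\le\eps$ whose Fourier transform is supported in some interval $[-B,B]$. Choose an integer $D\ge B/(\pi\eps)$. We describe the construction to the right of $x_i$, translating $x_i$ to $0$. The left side is obtained by reflection.

Let $k_0$ and $\omega_*\ge1$ be large constants, chosen below. Put $y_k=e^{-k}$, $u_k=ny_k^{2\beta+1}$ and $\omega_k=\Omega(u_k)$. We use the integers $k\ge k_0$ with $\omega_k\ge\omega_*$; there are $O(\log n)$ of them. Let
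\[
p_k=\Big\lfloor\frac{\omega_k}{(1+2\eps)\pi D}\Big\rfloor .
\]
For $0\le q<p_k$, $1\le j\le D$ and $x>0$, write $t=\log(x/y_k)$ and $v=p_kt-q$, and define
\[
e_{kqj}(x)=\sqrt{\frac{2p_k}x}\sin(\pi jv)\mathbf 1_{[0,1]}(v),\qquad
\psi_{kqj}(x)=\sqrt{\frac{2p_k}x}\sin(\pi jv)\,w(v)\,e^{-\eps t^2}.
\]
Both functions are set to zero for $x\le0$. Let $\nu$ index them over all $2m$ sides. For $k_0$ large, the $e_\nu$ are orthonormal in $L_2(I_0)$. Since $0\le t\le1$ on the support of $e_\nu$,
\[
\|\psi_\nu-e_\nu\|_{2,\R}\le\sqrt2\,\eps+\eps\le3\eps .
\]
Let $\bar\psi_\nu=\psi_\nu-\frac13\int_I\psi_\nu$ on $I$. As $|\int e_\nu|\le e^{(1-k_0)/2}$, for $k_0$ large we get
\begin{equation}\label{eq:close}
\|\bar\psi_\nu-e_\nu\|_{2,I}\le7\eps .
\end{equation}
Let $s_\nu$ be the limit $f_0(x_i\pm)$ on the side to which $\nu$ belongs. By \eqref{eq:cont}, we may also take $k_0$ so large that $f_0\ge(1-\eps)s_\nu$ on the support of $e_\nu$. Our family is
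\[
f_\theta=f_0+\sum_\nu\theta_\nu\bar\psi_\nu,\qquad|\theta_\nu|\le a_n:=\frac1{\eps\sqrt n}.
\]

\paragraph{The family lies in $\U$.}
On one side, and for one $k$,
\[
\Psi_k(x):=\sum_{q,j}\theta_{kqj}\psi_{kqj}(x)=x^{-1/2}e^{-\eps t^2}G_k(t).
\]
Since $\sum_{q\in\mathbb Z}|w(\cdot-q)|$ is bounded, $\|G_k\|_\infty\le C\sqrt{\omega_k/n}$. The frequencies of $G_k$ are bounded by $p_k(\pi D+B)\le\omega_k/\lambda$, where $\lambda=(1+2\eps)/(1+\eps)>1$. Apply Lemma \ref{lem:band} at $x/y_k$, with $b=\beta+\frac12$ if $t\le0$ and $b=\beta-\frac12$ if $t>0$. This gives
\begin{align*}
|x^\ell\Psi_k^{(\ell)}(x)|&\le Cx^\beta e^{-|t|/2}\,Q_\ell(\omega_k/\lambda)\sqrt{\omega_k/u_k}\\
&\le CM_\ell\,x^\beta e^{-|\log x+k|/2}\,\frac{T(\omega_k/\lambda)}{T(\omega_k)},
\end{align*}
with $C$ independent of $\omega_*$. Let $\delta>0$. By Lemma \ref{lem:T}(b), we can choose $\omega_*$ so that $\Psi=\sum_k\Psi_k$ satisfies
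\begin{equation}\label{eq:small}
|\Psi^{(\ell)}(x)|\le\delta M_\ell\,x^{\beta-\ell}\qquad(x>0,\ \ell\ge0),
\end{equation}
for all $n$ and $\theta$. On $I$ we have $d(x)\le|x-x_i|\le2$, so $\|f_\theta-f_0\|_*\le C_{m,\beta}\,\delta$. Also $\int_If_\theta=1$. For $\delta$ small, it follows that $f_\theta\ge(1-\eps)f_0$ and $f_\theta\in\U$.

\paragraph{The Bayes risk.}
By \eqref{eq:close}, the Fisher information of one observation about $\theta_\nu$ satisfies
\[
\int_I\frac{\bar\psi_\nu^2}{f_\theta}\le\frac1{1-\eps}\Big(\frac1{\sqrt{(1-\eps)s_\nu}}+\frac{7\eps}{\sqrt{\inf f_0}}\Big)^2\le\frac{1+C_0\eps}{s_\nu},
\]
where $C_0$ depends only on $f_0$. Give the $\theta_\nu$ independent priors with density $a_n^{-1}\cos^2(\pi\theta/(2a_n))$ on $[-a_n,a_n]$. This density vanishes at the endpoints and has Fisher information $\pi^2\eps^2n$.

The van Trees inequality \cite{GiL} bounds the Bayes quadratic risk for an affine function of a real parameter from below. The bound is the squared slope, divided by the sum of the mean information of the sample and the information of the prior. Given the other coordinates, $\langle f_\theta,e_\nu\rangle$ is affine in $\theta_\nu$, with slope at least $1-7\eps$. Together with Bessel's inequality this yields, for every estimator,
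\[
\sup_{f\in\U}R_n(\hat f,f)\ge\sum_\nu\E\langle\hat f-f_\theta,e_\nu\rangle^2\ge\frac1n\sum_\nu\frac{(1-7\eps)^2}{(1+C_0\eps)/s_\nu+\pi^2\eps^2}.
\]

It remains to count the indices. The discarded values $\omega_k<\omega_*$ have a bounded sum, because $\omega_k\le u_k$ and the corresponding $u_k$ form a bounded geometric sequence. By Lemma \ref{lem:T}(c), the number of indices on each side is
\[
\sum_kDp_k=\frac{\sum_{k\ge k_0}\omega_k}{(1+2\eps)\pi}-O(\log n)\sim\frac{nr_n}{1+2\eps}.
\]
Letting $n\to\infty$ and then $\eps\to0$ gives the lower bound $\sigma(f_0)$. \qed

\begin{rmk}\label{rmk:holder}
In \cite{DS} the densities also belong to a global H\"older ball. Let $r$ be the largest integer strictly less than $\beta$. By \eqref{eq:small}, $\Psi$ is of class $C^r$ on $\R$. Integrating the bound on $\Psi^{(r+1)}$ gives $|\Psi^{(r)}(x)-\Psi^{(r)}(y)|\le C\delta|x-y|^{\beta-r}$. So the lower bound $\sigma(f_0)r_n$ persists when $\U$ is intersected with a H\"older ball of order $\beta$ having $f_0$ in its interior.
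\end{rmk}

\subsection{Proof of Theorem \ref{thm:sym}}

Let $a=2\varphi/\pi$ and
\[
\Phi(s)=c_\varphi\int_0^s(\cosh v)^{-a}\dd v,\qquad\frac1{c_\varphi}=\int_0^\infty(\cosh v)^{-a}\dd v=\frac{\sqrt\pi\,\Gamma(a/2)}{2\,\Gamma((a+1)/2)}=\frac{\chi(\varphi)}a .
\]
By the Schwarz--Christoffel formula, the odd function $\Phi$ maps the strip $|\operatorname{Im}s|<\pi/2$ conformally onto
\[
\Lambda_\varphi=\{\zeta:\ |\arg(1+\zeta)|<\varphi,\ |\arg(1-\zeta)|<\varphi\},
\]
and maps $\R$ onto $]-1,1[$. For $\varphi<\pi/2$ this set is a rhombus. For $\varphi=\pi/2$ it is the strip $|\operatorname{Re}\zeta|<1$, and $\cosh s=1/\cos(\pi\Phi(s)/2)$. By \eqref{eq:an},
\begin{equation}\label{eq:target}
\chi(\varphi)\,r_n\sim\frac{\log^2n}{2\pi^2c_\varphi(2\beta+1)n}.
\end{equation}

\paragraph{Lower bound.}
As before, fix $f_0\in\U$ with $\inf f_0>0$. Take estimators $\hat f\in\K_n$. Passing to a subsequence, we may assume that $\sup_\U R_n(\hat f,f)\le Cr_n$, since otherwise there is nothing to prove. Write
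\[
k_x(y)=\frac1{h(x)}K_x\Big(\frac{y-x}{h(x)}\Big),\qquad b_x(g)=\int_Ik_xg-g(x).
\]
The functional $b_x$ vanishes on constants. There is $\delta>0$ such that $f_0+\delta(g-\frac13\int_Ig)\in\U$ for all real $g$ with $\|g\|_*\le1$. The integrated squared bias is at most $Cr_n$ at this density and at $f_0$. By linearity, for all real or complex $g$,
\begin{equation}\label{eq:bias}
\Big(\int_{I_0}|b_x(g)|^2\dd x\Big)^{1/2}\le C\sqrt{r_n}\,\|g\|_* .
\end{equation}

We work to the right of $x_i$, translated to $0$. For $z=re^{\pm\ii\varphi}$ let $P_z(y)=1/(z-y)$. For real $y$ we have $|z-y|\ge\rho\max(r,|y|)$. Hence $|P_z^{(\ell)}(y)|\le\ell!\rho^{-\ell-1}r^{-\beta-1}|y|^{\beta-\ell}$ for $\ell>\beta$, and
\begin{equation}\label{eq:pole}
\|P_z\|_*\le\rho^{-1}(r^{-\beta-1}+r^{-1}).
\end{equation}

For $\omega\ge1$, define an even holomorphic function $F$ on $\Lambda_\varphi$ by
\[
F(\Phi(s))=\frac{\sin\omega s}{\omega s}\,e^{-s^2}\cosh s .
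\]
Then $F(0)=1$, and $\int_{-1}^1F^2\sim\pi c_\varphi/\omega$ as $\omega\to\infty$. The function $F$ extends continuously to the boundary. It vanishes to infinite order at $\pm1$, since $|1+\Phi(s)|$ is of exact order $e^{a\operatorname{Re}s}$ as $\operatorname{Re}s\to-\infty$. When $\varphi=\pi/2$, the factor $\cosh s$ makes it decay exponentially at infinity. Therefore, on the left half $\Gamma_-$ of the boundary of $\Lambda_\varphi$,
\begin{equation}\label{eq:F}
|F(\zeta)|\le Ce^{\pi\omega/2}\min\big(|1+\zeta|^{\beta+1},|1+\zeta|^{-1}\big),
\end{equation}
with $C$ independent of $\omega$. As $F$ is even, Cauchy's formula gives, for real $v\ne\pm1$,
\[
F(v)\mathbf 1_{|v|<1}=\phi(v)+\phi(-v),\qquad\phi(v)=\frac1{2\pi\ii}\int_{\Gamma_-}\frac{F(\zeta)}{\zeta-v}\dd\zeta .
\]

For small $x>0$, put $v=(y-x)/x$ and $F_x(y)=F(v)\mathbf 1_{|v|<1}$. Because $k_x$ is symmetric about $x$, the functional $b_x$ takes the same value on $\phi(v)$ and on $\phi(-v)$. This is the only use of symmetry. Now $1/(\zeta-v)=xP_z(y)$, where $z=x(1+\zeta)$ has argument $\pm\varphi$. By Fubini's theorem and \eqref{eq:F},
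\[
|b_x(F_x)|\le Ce^{\pi\omega/2}\sum_\pm\int_0^\infty\min\big((r/x)^{\beta+1},x/r\big)\,|b_x(P_{re^{\pm\ii\varphi}})|\dd r .
\]
For $x\in B_k:=[e^{-k},e^{1-k}]$, we may replace $x$ by $e^{-k}$ inside the minimum, at the cost of a constant. Minkowski's inequality, \eqref{eq:bias} and \eqref{eq:pole} then give
\begin{equation}\label{eq:repr}
\int_{B_k}b_x(F_x)^2\frac{\dd x}x\le C\,r_n\,e^{\pi\omega+(2\beta+1)k}.
\end{equation}

Fix $\eps\in\,]0,1[$. On $B_k$ take $\omega=\omega_k$, now defined by $\pi\omega_k=(1-\eps)\log n-(2\beta+1)k$. Keep the $k\ge k_0$ with $\omega_k\ge\omega_*$, where $k_0$ and $\omega_*$ are large constants. The right side of \eqref{eq:repr} equals $Cn^{1-\eps}r_n$, which tends to $0$. By Cauchy--Schwarz,
\[
\big(1+b_x(F_x)\big)^2=\Big(\int k_xF_x\Big)^2\le x\int_{-1}^1F^2\cdot\int_0^{2x}k_x^2 .
\]
Since $\dd x/x$ is a probability measure on $B_k$, we obtain, uniformly in $k$,
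\[
\int_{B_k}\Big(\int k_x^2f_0\Big)\dd x\ge(1-\eps-o(1))\,f_0(0+)\frac{\omega_k}{\pi c_\varphi}.
\]
Moreover $\sum_k\omega_k\sim(1-\eps)^2\log^2n/(2\pi(2\beta+1))$. Under $f_0$, the variance of $\hat f(x)$ is
\[
\frac1n\int k_x^2f_0-\frac1n\big(f_0(x)+b_x(f_0)\big)^2,
\]
and the last term integrates to $O(1/n)$. Sum over $k$ and over the $2m$ sides, and let $\eps\to0$. By \eqref{eq:target}, the lower limit of $R_n(\hat f,f_0)/r_n$ is at least $\chi(\varphi)\sigma(f_0)$.

\paragraph{Upper bound.}
Let $\U\subset\D(L)$ and fix $\varphi'\in\,]0,\varphi[$. In this paragraph $\Phi$, $c$ and $\Lambda$ refer to the angle $\varphi'$. For $\omega\ge1$, define an even bounded kernel on $]-1,1[$ by
\[
K^\omega(\Phi(s))\,\Phi'(s)=\frac{\sin\omega s}{\pi s}e^{-s^2}.
\]
This is the classical sinc kernel with a Gaussian multiplier, transported by $\Phi$. It satisfies $\int(K^\omega)^2\sim\omega/(\pi c)$ as $\omega\to\infty$. For $F$ bounded and holomorphic on $\Lambda$,
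\begin{equation}\label{eq:sinc}
\Big|\int_{-1}^1K^\omega F-F(0)\Big|\le Ce^{-\pi\omega/2}\sup_\Lambda|F| .
\end{equation}
To see this, pass to the variable $s$ and move the line of integration to $\operatorname{Im}s=-b$, where $0<b<\pi/2$. Split the sine into exponentials and move the term with $e^{\ii\omega s}$ to $\operatorname{Im}s=b$. The pole at $0$ contributes $F(0)$. Then let $b\uparrow\pi/2$.

Apply \eqref{eq:sinc} to the monomials of degree less than $\ell_1$. It shows that, after adding to $K^\omega$ an even polynomial of size $O(e^{-\pi\omega/2})$ on $[-1,1]$, we have $\int K^\omega P=P(0)$ for all polynomials $P$ of degree less than $\ell_1$. This correction preserves \eqref{eq:sinc} and the asymptotics of $\int(K^\omega)^2$.

Let $f\in\D(L)$. By Taylor expansion, $f$ extends holomorphically to each disc $|z-y|\le d(y)\sin\varphi'$, and $|f^{(\ell_1)}|\le Cd(y)^{\beta-\ell_1}$ there. Consequently there is $h_0\in\,]0,1[$ such that
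\[
|f^{(\ell_1)}(z)|\le Cd(\operatorname{Re}z)^{\beta-\ell_1}\qquad\text{if }\ |\operatorname{Im}z|<\min(d(\operatorname{Re}z),h_0)\tan\varphi'\ \text{ and }\operatorname{Re}z\in I.
\]
Indeed, if $\operatorname{Re}z=x_i\pm t$ with $t$ below a small fixed threshold, use the disc centred at $y=x_i\pm t/\cos^2\varphi'$. Otherwise use $y=\operatorname{Re}z$, with $h_0$ small enough.

For $x\in I_0\setminus\x$, let $h(x)=\min(d(x),h_0)$. Since $d$ is $1$-Lipschitz, the rhombus $x+h(x)\Lambda$ lies in the region above. For $z$ in this rhombus and $0\le t\le1$, we also have $d(\operatorname{Re}(x+t(z-x)))\ge(1-t)d(x)$. So $f(z)$ differs from its Taylor polynomial of degree $\ell_1-1$ at $x$ by at most
\[
Ch(x)^{\ell_1}d(x)^{\beta-\ell_1}\int_0^1(1-t)^{\beta-1}\dd t\le Cd(x)^\beta .
\]

Take $K_x=K^{\omega(x)}$ with $\omega(x)=1+\pi^{-1}\log_+(nd(x)^{2\beta+1})$. Use the bandwidth $h(x)$ where $d(x)\ge1/n$. Elsewhere use the bandwidth $1/n$; that set contributes $O(1/n)$ to the risk. Where $d(x)\ge1/n$, \eqref{eq:sinc} bounds the bias by
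\[
Cd(x)^\beta e^{-\pi\omega(x)/2}\le C(nd(x))^{-1/2},
\]
whose square integrates to $O(\log n/n)$. The variance is at most
\[
\frac{\int K_x^2}{nh(x)}\sup_{|y-x|<h(x)}f(y).
\]
For fixed $\eta\in\,]0,h_0[$, its integral over $\{d\ge\eta\}$ is $O(\log n/n)$. On each side of $x_i$, the integral of $\omega(x)/d(x)$ over $\{1/n\le d\le\eta\}$ equals $\log^2n/(2\pi(2\beta+1))+O(\log n)$. Using \eqref{eq:cont} and taking $\eta$ arbitrarily small, we get, uniformly on $\D(L)$,
\[
R_n(\hat f,f)\le(\sigma(f)+o(1))\frac{\log^2n}{2\pi^2c_{\varphi'}(2\beta+1)n}.
\]
Let $\varphi'\uparrow\varphi$ and use \eqref{eq:target}. \qed

\subsection{Proof of Theorem \ref{thm:adapt}}

Write $\eps=\eps_n$ and $B=1/\eps$, and take $n$ so large that $B\ge\max(L,2)$. Fix a model $\mu$ in the collection and condition on the first $n_1$ observations. For each model $\nu$, let $\Delta_\nu=\|g_\nu-f\|_{2,I_0}^2$. Let $Z_\nu$ be the centred empirical mean of $g_\nu-g_\mu$ over the last $n_2$ observations. The definition of $\hat\mu$ gives
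\[
\Delta_{\hat\mu}\le\Delta_\mu+2Z_{\hat\mu}+\kappa_n(w_\mu-w_{\hat\mu}).
\]
The summands of $Z_\nu$ are bounded by $2B$ and have variance at most $2B(\Delta_\nu+\Delta_\mu)$. By Bernstein's inequality, with probability at least $1-e^{-u}$,
\[
2Z_\nu\le4\sqrt{\frac{B(\Delta_\nu+\Delta_\mu)u}{n_2}}+\frac{4Bu}{3n_2}\le\eps(\Delta_\nu+\Delta_\mu)+\kappa_nu .
\]
Take $u=w_\nu+t$, use a union bound over $\nu$, and integrate over $t>0$. Removing the conditioning, we obtain
\begin{equation}\label{eq:oracle}
(1-\eps)R_n(\tilde f,f)\le(1+\eps)\E\Delta_\mu+\kappa_n(w_\mu+1).
\end{equation}

Fix $\eta>0$ and let $\mu=\mu_n$ be the model built in the proof of Theorem \ref{thm:UB}. It has a fixed $\tau$, $2m$ branches and $O(\log n)$ blocks. It satisfies $\max(\ell_k+N_k)=O(\Omega(n))=o(n)$, so it belongs to the collection for large $n$. Clipping does not increase the error, and using $n_1$ observations multiplies the variance by $n/n_1$. Hence $\E\Delta_\mu\le(n/n_1)(\sigma(f)+\eta)r_n$ on $\D(L)$.

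Finally, $\sum(\ell_k+N_k)=O(S_n)$. Since $\log(j(j+1))\le C\sqrt j$, Cauchy--Schwarz and Lemma \ref{lem:T}(c) give
\[
w_\mu\le C\log n+C\sqrt{S_n\log n}\le\frac{CS_n}{\sqrt{\log n}} .
\]
As $\kappa_n\le6(\log\log n)^3/n$, the last term of \eqref{eq:oracle} is $o(r_n)$. Since $\eta$ is arbitrary, the theorem follows. \qed

\end{document}
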